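# A Vernier Method of Optimal Order per Measurement for Iterative Remnant Control of Preisach Operators with Hölder Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many exact measurements are needed to set the remnant (the output at zero input) of an unknown Preisach operator. For positive $C^1$ weights, the Newton law of Keulen and Jayawardhana converges locally with order two, using the derivative of the remnant curve. We give a derivative-free law that converges globally with order at least $s+1$ per measurement. It applies when the weight is integrable, is Hölder smooth of order $s>0$ and nonzero near the origin, and the target lies strictly between the remnants of two known amplitudes. Accuracy $\varepsilon$ takes at most $\log_{s+1}\log(1/\varepsilon)+O(1)$ measurements, each preceded by $O(\varepsilon^{-\gamma})$ pulses, for any fixed $\gamma\in(0,1]$. On small Hölder balls around a positive weight, this count is optimal up to an additive constant among deterministic laws with the same input bound, even if they are given derivatives.

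**Index Terms.** Hysteresis, Preisach hysteresis operator, remnant control, order of convergence, minimax optimality.

## I. Introduction

A hysteretic system retains a trace of its past input after that input is removed. Ferromagnets, shape memory alloys and piezoelectric materials all behave in this way. A standard rate-independent model is the Preisach operator, a weighted superposition of relays [1], [2].

When the weight is known, the output can be controlled by inverting the model [3], or by searching the states of a discretized model [4]. Holding the output then generally requires a nonzero input. Remnant control instead stores the desired output in the memory, so that the input can be switched off. This is useful in devices with many actuators, such as the deformable mirror of [5].

Pulse-based laws for this problem were developed in [6], [7]. The law of [7] corrects the pulse amplitude in proportion to the error. Keulen and Jayawardhana [8] reset the operator before every pulse, which makes the remnant a fixed function $\rho$ of the amplitude. Their main theorem states that, for a positive $C^1$ weight, Newton's method applied to $\rho$ converges quadratically from a good enough initial amplitude. Since $\rho'$ is hard to obtain, they also suggest the secant method.

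This reduction inherits the limits of scalar root finding. Locally convergent schemes have order at most two with function values, and at most three with values and slopes, however smooth the function is [9]. For monotone concave functions of Hölder smoothness $s+1$, with $1\le s\le3$, the minimax order with values and slopes was recently shown to be $1+\sqrt s$ [10]. A weight of smoothness $s$ gives a remnant curve of smoothness $s+1$.

In this paper, we show that these limits do not apply to remnant control itself. We write into the memory a hierarchy of small patterns, which we call a *vernier*. All its levels have almost the same gain, and one extra measurement determines that gain. Assume exact measurements, a bracketed target, and an integrable weight that is $s$-Hölder and nonzero near the origin. We obtain the following results.

- A derivative-free law converges globally with order at least $s+1$ (Theorem IV.2). Under the hypotheses of [8], this gives order two without $\rho'$ and without an initial guess. The order exceeds Newton's for $s>1$, and exceeds both bounds of [9] for $s>2$. The weight may change sign away from the origin, so $\rho$ need not be monotone, a case left open in [8].
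- A variant of order $1+s/2$ reaches accuracy $\varepsilon$ with an input whose total variation is bounded independently of $\varepsilon$ (Theorem IV.3).
- On small Hölder balls around a positive weight, no deterministic law with the same input bound can guarantee an order above $s+1$ (Theorem V.1).

Orders are counted per remnant measurement. Our iterations use more pulses than the two of [8], and their number grows with the accuracy. We claim no gain per pulse.

Several ingredients are classical. These are the writing of a staircase by a decaying alternating input [1], the smoothing of a nonlinearity by dither [11], and the safeguarding of a fast iteration by bisection [12]. The lower bound follows the usual strategy of perturbing the unknown function while preserving earlier answers [9], [10]. What we add is the vernier with its common gain, and a perturbation argument that covers arbitrary interfaces.

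Section II formulates the problem, and Section III constructs the vernier. Section IV presents the control law, and Section V proves its optimality. Section VI gives an example.

## II. Preisach hysteresis operators and remnant control problem

We write $|B|$ for the area of a planar set and $\triangle$ for the symmetric difference. Fix $s>0$ and put $m=\lceil s\rceil-1$. For a closed square $B$, the space $\mathcal H^s(B)$ consists of the $C^m$ functions whose derivatives of order $m$ are Hölder continuous with exponent $s-m$. Its norm is the largest of these Hölder constants and of the supremum norms of the derivatives of order $0,\dots,m$. For integer $s$, it contains $C^s(B)$.

### A. Preisach hysteresis operator

Let $P=\{(\alpha,\beta):\alpha\ge\beta\}$. For a continuous input $u$, the relay $\mathcal R_{\alpha,\beta}$ equals $1$ when $u>\alpha$, equals $-1$ when $u<\beta$, and otherwise keeps its value. An interface $L_0$ specifies the initial values. The Preisach operator with weight $w\in\mathcal L^1(P)$ is
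$$
\big(\mathcal P(u,L_0)\big)(t)=\iint_P w(\alpha,\beta)\,\big(\mathcal R_{\alpha,\beta}(u,L_0)\big)(t)\,d\alpha\,d\beta .
$$
As in [8], inputs satisfy $|u|\le A_{\max}$. We choose units with $A_{\max}=1$. A *pulse* of amplitude $A$ moves monotonically from $0$ to $A$ and back. By rate independence, its duration is irrelevant.

Before the first iteration, we apply pulses of amplitudes $1$ and $-1$. From then on, every relay outside $[0,1]\times[-1,0]$ has a fixed value whenever $u=0$. This is clear if $\beta>0$ or $\alpha<0$. The other such relays can switch in at most one direction, and the two pulses have completed any such switch.

For the remaining relays, put
$$
x=\alpha,\qquad z=-\beta,\qquad Q=[0,1]^2,\qquad W(x,z)=2w(x,-z).
$$
The *state* is the set $S\subset Q$ of relays with value $1$, taken up to null sets. It does not depend on the weight, and it is empty after the two initial pulses. Its remnant is
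$$
F(S)=y_*+\int_S W,\qquad y_*=y_{\rm out}-\tfrac12\int_Q W, \tag{1}
$$
where $y_{\rm out}$ is the contribution of the fixed relays.

A point $(x,z)$ lies in $S$ when the input has exceeded $x$ at some time and has not fallen below $-z$ since. The same then holds for all $x'\le x$ and $z'\ge z$. Hence every state has the form
$$
S_f=\{(x,z)\in Q:x<f(z)\}
$$
with $f:[0,1]\to[0,1]$ nondecreasing. The method of [8] uses constant functions $f$, and its remnant curve is $\rho(A)=F([0,A]\times[0,1])$.

### B. Remnant control problem for Preisach operators

Let $y_d$ be the desired remnant. In iteration $k$, a control law applies an input that begins and ends at zero, chosen from the earlier measurements. It reaches a state $S_k$ and measures the single number
$$
e_k=F(S_k)-y_d .
$$
Inputs and measurements are exact. Our laws stop if an error is zero, and all later errors are then zero.

Put $\lambda_k=\log_2(1/|e_k|)$. If $e_k\to0$, the *order* of convergence is $\liminf_k\lambda_k^{1/k}$. The quadratic estimate of [8] gives order at least two in this sense.

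We use the following assumptions.

**A1.** For known $s>0$ and $r\in(0,1]$, the function $W$ belongs to $\mathcal H^s([0,r]^2)$ and has no zero in $[0,r]^2$.

**A2.** Amplitudes $A_-,A_+\in[0,1]$ with $\rho(A_-)<y_d<\rho(A_+)$ are known.

In the setting of [8], both hold with $s=r=1$, $A_-=0$ and $A_+=1$. Define
$$
M=\|W\|_{\mathcal H^s([0,r]^2)},\qquad \omega=\min_{[0,r]^2}|W|,\qquad \Omega(a)=\sup_{B\subset Q,\ |B|\le a}\int_B|W| .
$$
Then $\omega>0$, and $\Omega(a)\to0$ as $a\to0$. Our laws do not know these three quantities.

## III. Vernier interfaces and their properties

We first recall how a staircase is written into the memory. This is a form of the wiping-out property [1].

**Proposition III.1.** *Let $0=z_0<\dots<z_n=1$, and let $f=f_i$ on $(z_{i-1},z_i]$, where $0\le f_1\le\dots\le f_n\le1$. From any state, the pulses*
$$
-z_n,\ f_n,\ -z_{n-1},\ f_{n-1},\ \dots,\ -z_1,\ f_1 \tag{2}
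$$
*produce $S_f$. If the current state already agrees with $S_f$ for $z>z_l$, and $f_l\le z_l\le f_{l+1}$, then the pulses before $-z_l$ may be omitted.*

**Proof.** Let $z_{i-1}<z<z_i$. The last pulse that forces the relay $(x,z)$ to $-1$ is $-z_i$. The largest later pulse is $f_i$, so the relay ends at $1$ exactly when $x<f_i$.

For the shortened train, this argument covers $z<z_l$. A relay with $z>z_l$ is not reached by the negative pulses. It is reached by the positive ones only if $x<f_l$, in which case it is already at $1$. ∎

The next proposition gives a staircase whose variation acts on polynomials exactly like a prescribed measure located elsewhere. Put $D=(m+1)(m+2)/2$.

**Proposition III.2.** *There are $\kappa\in(0,1]$ and $K>0$, depending only on $m$, with the following property. For every probability measure $\mu$ on $[-1,0]^2$, there are states $\Sigma_\theta^\mu$, $|\theta|\le\kappa$, given by step functions with $D+1$ steps, such that*
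$$
\int_{\Sigma^\mu_{\theta'}}p-\int_{\Sigma^\mu_\theta}p=(\theta'-\theta)\int p\,d\mu,
\qquad
|\Sigma^\mu_{\theta'}\triangle\Sigma^\mu_\theta|\le K|\theta'-\theta| \tag{3}
$$
*for all polynomials $p(x,z)$ of total degree at most $m$. The state $\Sigma_0=\Sigma_0^\mu$ does not depend on $\mu$.*

**Proof.** For $1>x_1>\dots>x_D>0$, let
$$
\Sigma(\mathbf x)=\bigcup_{i=1}^D\,[0,x_i)\times(2^{-i},2^{1-i}] .
$$
Let $\Phi(\mathbf x)\in\mathbb R^D$ have entries $\Phi_{nl}=\int_{\Sigma(\mathbf x)}x^nz^l$, where $n+l\le m$. At the point $\mathbf x^0$ given by $x_i^0=2^{-(m+1)i}$,
$$
\frac{\partial\Phi_{nl}}{\partial x_i}=\frac{2^{l+1}-1}{l+1}\,\zeta_{nl}^{\,i},
\qquad \zeta_{nl}=2^{-((m+1)n+l+1)} .
$$
The numbers $\zeta_{nl}$ are distinct because $0\le l\le m$. The Jacobian is thus a Vandermonde matrix with nonzero row factors, and it is invertible. By the inverse function theorem, $\Phi$ has a local inverse $\Psi$ on a cube of some half-side $\kappa\le1$ centered at $\Phi(\mathbf x^0)$. It has a Lipschitz constant $K$ in the maximum norm.

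The vector $\mathbf m$ with entries $\int x^nz^l\,d\mu$ has maximum norm at most one. Set
$$
\Sigma_\theta^\mu=\Sigma\big(\Psi(\Phi(\mathbf x^0)+\theta\mathbf m)\big).
$$
The identity in (3) holds by construction. The inequality follows from $|\Sigma(\mathbf x)\triangle\Sigma(\mathbf x')|\le\max_i|x_i-x_i'|$. ∎

We now place copies of this pattern along the diagonal of $Q$. Fix $h_0\in(0,r]$ and positive integers $b_1,b_2,\dots$. Put
$$
N_j=b_1\cdots b_j,\qquad h_j=\frac{h_0}{2^jN_j},\qquad a_j=N_jh_j^2=2^{-j}h_0h_j,\qquad R_j=\kappa a_j. \tag{4}
$$

The *reserve square* of level $0$ is $[0,h_0]^2$. Cut the diagonal of each reserve square of level $j-1$ into $2b_j$ equal segments. These are the diagonals of $b_j$ consecutive pairs of squares
$$
[c-h_j,c]^2,\qquad [c,c+h_j]^2 .
$$
The first square of each pair is a reserve square of level $j$. The second is its *active square*. Level $j$ has $N_j$ pairs.

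Stop at a depth $n$, and let $Z$ be the union of the reserve squares of level $n$. Then $|Z|=a_n$, and each reserve square of level $j$ contains the fraction $1/N_j$ of $Z$. Let $\mu_j$ be the image of the uniform probability measure on $Z\cap[c-h_j,c]^2$ under the map $\xi\mapsto(\xi-(c,c))/h_j$. This measure is supported in $[-1,0]^2$ and is the same for all pairs of level $j$.

To *fill* a square $[c,c+h]^2$ with a pattern $S_g$ means to set
$$
f(z)=c+h\,g\big((z-c)/h\big),\qquad c<z\le c+h .
$$
The square is *empty* if $g=0$ and *full* if $g=1$. For $A\in[h_0,1]$ and $\mathbf q=(q_1,\dots,q_n)$ with $|q_j|\le R_j$, define the *vernier state* $S(A,\mathbf q)$ as follows:

- fill each active square of level $j$ with $\Sigma^{\mu_j}_{q_j/a_j}$;
- leave the squares of $Z$ empty;
- put $f=A$ on $(h_0,1]$.

The diagonals of these squares tile the diagonal of $[0,h_0]^2$. Hence $f$ is nondecreasing for any choice of fillings. By Proposition III.1, the state can be written with at most
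$$
2\Big((D+1)\sum_{j\le n}N_j+N_n+1\Big) \tag{5}
$$
pulses, and so can the state in which the squares of $Z$ are full. The difference between their remnants determines
$$
\sigma=\frac1{|Z|}\int_ZW .
$$
By A1, $\omega\le|\sigma|\le M$. The purpose of the construction is that $\sigma$ approximates the gain of every level.

**Proposition III.3.** *Assume A1. Suppose that $q_j$ is replaced by $q_j+\tau$, both values lying in $[-R_j,R_j]$. Then, whatever the other squares contain, the change $\Delta F$ of the remnant satisfies*
$$
|\Delta F-\sigma\tau|\le C_0Mh_j^s|\tau|, \tag{6}
$$
*where $C_0$ depends only on $s$.*

**Proof.** Take a pair of level $j$ with common corner $(c,c)$. Put $\widetilde W(\xi)=W((c,c)+h_j\xi)$ for $\xi\in[-1,1]^2$. The arguments of $W$ lie in $[0,h_0]^2$. By Taylor's theorem, $\widetilde W=p+E$, where $p$ has degree at most $m$ and $|E|\le c_sMh_j^s$ for a constant $c_s$.

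Let $\theta=q_j/a_j$ and $\theta'=\theta+\tau/a_j$. Apply the identity in (3) to $p$ and the inequality to $E$. This gives
$$
\Big|\int_{\Sigma^{\mu_j}_{\theta'}}\widetilde W-\int_{\Sigma^{\mu_j}_{\theta}}\widetilde W-(\theta'-\theta)\int\widetilde W\,d\mu_j\Big|
\le (K+1)c_sMh_j^s|\theta'-\theta| .
$$
Multiply by $h_j^2$ and sum over the $N_j$ pairs. The first two terms add up to $\Delta F$. We have $h_j^2(\theta'-\theta)=\tau/N_j$, and the average of $\int\widetilde W\,d\mu_j$ over the pairs is $\sigma$. This proves (6). ∎

Thus level $j$ has range $R_j$ and relative gain error $O(h_j^s)$. If the $b_j$ grow, then $R_j$ is nearly as large as $h_j$. An error $e$ can then be corrected with a residual of roughly $|e|^{s+1}$.

## IV. The vernier method

Fix $J\ge1$ and use a vernier of depth $J+2$. The last two levels are spare and are needed only for Theorem IV.2(b). Each state that is written and measured counts as one iteration.

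**Step 1 (bracketing).** For $h_0=r,r/2,r/4,\dots$, measure the two states $S(\max\{A_\pm,h_0\},\mathbf 0)$. Stop when the error is negative for $A_-$ and positive for $A_+$. Keep this $h_0$, and take the two amplitudes used as the ends of a bracket.

**Step 2 (calibration).** Measure the last state again with the squares of $Z$ full, and compute $\sigma$.

**Step 3 (bisection).** Measure $S(A,\mathbf 0)$ at the midpoint $A$ of the bracket. Keep the half whose ends have errors of opposite sign. If $|e_k|\le|\sigma|R_1/2$, go to Step 4 with this $A$. Otherwise repeat Step 3.

**Step 4 (vernier update).** Let $j_k$ be the largest $j\le J$ with $|e_k|\le|\sigma|R_j/2$. Update
$$
q_{j_k}\leftarrow q_{j_k}-\frac{e_k}{\sigma} \tag{7}
$$
and measure $S(A,\mathbf q)$. If $|e_{k+1}|\le|e_k|/2$, repeat Step 4. Otherwise set $\mathbf q=\mathbf 0$ and return to Step 3.

The update is always admissible. During one visit to Step 4, the first increment of $q_j$ has size at most $R_j/2$, and each later one is at most half the previous one. Hence $|q_j|\le R_j$.

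In this section, constants may depend on $s$, $r$, the sequence $(b_j)$ and the parameter $\gamma$ below. They may also depend on upper bounds for $M$ and $\Omega$, and on lower bounds for $\omega$ and for the two gaps in A2. They do not depend on $J$, $k$ or $\varepsilon$. The letter $C$ denotes such a constant and may change from line to line.

**Proposition IV.1.** *Assume A1 and A2. There are positive constants $h_*,j_*,k_*,C_1$ such that Step 1 always ends with $h_0\ge h_*$. If $J\ge j_*$, the law remains in Step 4 for $k\ge k_*$, and*
$$
|e_{k+1}|\le\min\{\tfrac12,\ C_1h_{j_k}^s\}\,|e_k| . \tag{8}
$$

**Proof.** The states of Step 1 differ from $[0,A_\pm]\times[0,1]$ by area at most $2h_0$. So Step 1 ends once $\Omega(2h_0)$ is smaller than both gaps in A2. This bounds its length and gives $h_*$.

By (6) and (7), every update satisfies $|e_{k+1}|\le C_1h_{j_k}^s|e_k|$, with $C_1=C_0M/\omega$. Choose an integer $j_*\ge1$ with $C_12^{-sj_*}\le1/2$. Since $h_j\le2^{-j}$, every update at a level $j\ge j_*$ passes the halving test.

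Let $e_*$ be the value of $\omega R_{j_*}/2$ for $h_0=h_*$. Once Step 3 measures an error of size at most $e_*$, or Step 4 acts on such an error, the law never leaves Step 4.

The bracket always contains a zero of the continuous function $A\mapsto F(S(A,\mathbf 0))-y_d$. The error at the $i$-th midpoint is therefore at most $\Omega(2^{-i})$ in size, so Step 3 is executed a bounded number of times. Each visit to Step 4 starts with $|e_k|\le M$ and halves the error as long as it continues. A visit that ends thus has bounded length. This gives $k_*$. ∎

We can now state the main result.

**Theorem IV.2.** *Consider a Preisach operator with weight $w\in\mathcal L^1(P)$ and any initial interface. Assume A1 and A2, and let $b_j=2^j$.*

*(a) Fix $\gamma\in(0,1]$. For all sufficiently small $\varepsilon>0$, let $J$ be the largest integer with $N_{J+2}\le\varepsilon^{-\gamma}$. Then Steps 1–4 use at most $(4D+8)\varepsilon^{-\gamma}$ pulses per iteration, and*
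$$
|e_k|\le\varepsilon\qquad\text{for all }k\ge\log_{s+1}\log(1/\varepsilon)+C. \tag{9}
$$

*(b) There is a single derivative-free law, independent of any tolerance, for which $e_k\to0$ with order at least $s+1$. Each iteration uses finitely many pulses, but their number is not uniformly bounded.*

**Proof.** We first estimate the progress during a run of Step 4 in which (8) holds. The levels $j_k$ are nondecreasing in such a run, and $N_j=2^{j(j+1)/2}$.

Suppose that $j=j_k<J$. The choice of $j_k$ and (4) give
$$
\omega\kappa h_*2^{-2j-4}h_j\le\tfrac12|\sigma|R_{j+1}<|e_k|\le\tfrac12|\sigma|R_j\le M2^{-j^2/2}.
$$
Hence $h_j\le C4^j|e_k|$, and $j\le C\sqrt{\lambda_k}$ whenever $\lambda_k\ge1$. Substitution in (8) yields
$$
\lambda_{k+1}\ge(s+1)\lambda_k\big(1-C_2\lambda_k^{-1/2}\big). \tag{10}
$$

Choose $\lambda_*\ge2$ so large that the right side of (10) is at least $(1+s/2)\lambda_k$ for $\lambda_k\ge\lambda_*$, and that
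$$
C_2\lambda_*^{-1/2}\sum_{i\ge0}(1+s/2)^{-i/2}\le\tfrac12 .
$$
Starting from $\lambda_k\ge\lambda_*$, the product of the last factors in (10) is then at least $1/2$. Therefore
$$
\lambda_{k+l}\ge\tfrac12(s+1)^l\lambda_k
\qquad\text{if }\lambda_k\ge\lambda_*\text{ and }j_{k+l-1}<J. \tag{11}
$$

If instead $j_k=J$, then (8) and $h_J\le2^{-J^2/2}$ give, for large $J$,
$$
\lambda_{k+1}\ge\lambda_k+sJ^2/4. \tag{12}
$$

*(a)* The pulse count follows from (5) and $\sum_{j\le J+2}N_j\le2N_{J+2}$. Since $N_{J+3}>\varepsilon^{-\gamma}$, we have $J^2\ge\gamma\log_2(1/\varepsilon)$ for small $\varepsilon$.

By Proposition IV.1, after a bounded number of iterations the law stays in Step 4 and $\lambda_k\ge\lambda_*$. Before the accuracy $\varepsilon$ is reached, (11) allows at most $\log_{s+1}\log_2(1/\varepsilon)+1$ further updates at levels below $J$. Likewise, (12) allows at most $\lceil4/(s\gamma)\rceil$ updates at level $J$. The errors decrease afterwards, which proves (9).

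*(b)* We work in stages $i=1,2,\dots$, with $J_i=2^{i^2}$. Stage $i$ uses depth $J_i+2$. It ends when Step 3 or Step 4 measures an error of size at most $|Z|=a_{J_i+2}$. The first stage runs Steps 1–4.

Stage $i+1$ keeps $h_0$, $A$ and the contents of all existing active squares. It subdivides $Z$ down to depth $J_{i+1}+2$ and fills the new active squares with $\Sigma_0$. Since $\Sigma_0$ does not depend on $\mu$, all levels $j>J_i$ have $q_j=0$ in the new vernier.

The law then measures this state with the new $Z$ full, and again with it empty, which gives the new $\sigma$. It continues with Step 4, using only the levels $J_i<j\le J_{i+1}$. If none of these levels is eligible, or if a halving test fails, it restarts from Step 1 with $J=J_{i+1}$.

Every stage ends. Otherwise it would contain infinitely many bisections or infinitely many consecutive halvings, and either would give arbitrarily small errors.

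The first two states of stage $i+1$ differ from the last state of stage $i$ only inside the old $Z$. Their errors are therefore at most $(M+1)a_{J_i+2}$ in size. By (4),
$$
R_{J_i+1}=\kappa\,2^{J_i+4}a_{J_i+2}.
$$
For large $i$, level $J_i+1$ is thus eligible. Also $J_i\ge j_*$, so all halving tests succeed and no restart occurs.

Next, we have
$$
\log_2(1/a_{J+2})=\tfrac12(J+2)(J+3)+2(J+2)+2\log_2(1/h_0).
$$
For large $i$, it follows that $\lambda_k\ge J_i^2/2$ throughout stage $i+1$. The stage ends at the latest when an update gives $\lambda_k\ge J_{i+1}^2$. By (12), it makes at most $\lceil4/s\rceil$ updates at level $J_{i+1}$. By (11), its $l$-th measurement then satisfies
$$
\lambda_k\ge(s+1)^{l-C}J_i^2. \tag{13}
$$
In particular, the stage has at most $\log_{s+1}(J_{i+1}^2/J_i^2)+C$ iterations.

Sum these lengths over the earlier stages and use (13). For every iteration $k$ in stage $i+1$, with $i$ large, we obtain
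$$
k\le\log_{s+1}\lambda_k+Ci\le\log_{s+1}\lambda_k+C\sqrt{\log_2\lambda_k},
$$
because $\lambda_k\ge J_i^2/2\ge2^{i^2}$. Hence $\lambda_k\to\infty$ and $\liminf_k\lambda_k^{1/k}\ge s+1$. ∎

If input effort is the main concern, one can use a single active square per level. The corrections then need only small pulses, whereas the law of [8] applies a full reset in every iteration.

**Theorem IV.3.** *Let $w\in\mathcal L^1(P)$ and assume A1 and A2. Let $b_j=1$ and $J=\lceil\log_2(1/\varepsilon)\rceil$, with $\varepsilon$ sufficiently small. Then Steps 1–4 use at most $C\log(1/\varepsilon)$ pulses per iteration. For $k\ge k_*$ and $|e_k|>\varepsilon$,*
$$
|e_{k+1}|\le C|e_k|^{1+s/2},
$$
*and iteration $k+1$ can be performed by an input of total variation at most $C|e_k|^{1/2}$. The whole input, up to the time when accuracy $\varepsilon$ is reached, has total variation at most $C$.*

**Proof.** Here $N_j=1$, $h_j=2^{-j}h_0$ and $R_j=\kappa h_j^2$. The pulse count follows from (5).

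Level $J$ is selected only if $|e_k|\le M4^{-J}\le\varepsilon$. So $j=j_k<J$ when $|e_k|>\varepsilon$, and then $|e_k|>\omega\kappa h_j^2/8$. Thus $h_j\le C|e_k|^{1/2}$, and (8) gives the error bound.

The update changes only the square $[h_j,2h_j]^2$. We may therefore use the shortened train of Proposition III.1 with $z_l=2h_j$. For each level $i\ge j$, it has $2(D+1)$ pulses of size at most $2h_i$. It has two more pulses, of size at most $h_{J+2}$, for $Z$. Its total variation is thus at most $Ch_j$.

By (8), these variations are bounded by a convergent geometric series. The same count shows that each of the first $k_*$ iterations has bounded variation. ∎

## V. Optimality of the order

We now allow every deterministic law whose inputs are continuous and satisfy $|u|\le1$. After iteration $k$, we also give the law the values of $W$ on the boundary $\partial S_k$. For the states used in [8], these values determine the derivative $\rho'(A_k)=\int_0^1W(A_k,z)\,dz$. The weight outside $Q$ is held fixed.

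**Theorem V.1.** *Let $W_0\in\mathcal H^s(Q)$ and $\eta\in(0,1]$. Suppose that, for the weight $W_0$, the target $y_d$ differs from $\rho(0)$ and $\rho(1)$. Then there is $C>0$ such that, for every law as above, some $W$ with $\|W-W_0\|_{\mathcal H^s(Q)}\le\eta$ gives*
$$
|e_k|\ge\exp\big(-C(s+1)^k\big)\qquad\text{for all }k\ge1. \tag{14}
$$
*If $s$ is an integer, $W-W_0$ can be taken in $C^s$.*

**Proof.** All our perturbations will have integral zero, so $y_*$ in (1) is unchanged. Put $\bar y=y_d-y_*$ and $M_0=\|W_0\|_\infty+1$. Define
$$
d_{k+1}=d_k^{s+1}\exp\big(-\Lambda(k+1)^2\big),\qquad \delta_k=2^{k+2}M_0d_k .
$$
The constant $\Lambda>0$ is fixed below. We choose $d_0\in(0,1]$ so that $\delta_0\le\min\{|\bar y|,\ |\bar y-\int_QW_0|\}$.

*The induction hypothesis.* Put $S_0=Q$. Given states $S_1,\dots,S_k$ and $v\in\{0,1\}^{k+1}$, define the *atom*
$$
B_v=\{\xi\in Q:\mathbf 1_{S_j}(\xi)=v_j\text{ for }0\le j\le k\}.
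$$
At most $2^k$ atoms are nonempty. Let $V_k=\{v:|B_v|\ge d_k\}$. Let $\mathcal D_k$ be the family of sets
$$
\bigcup\{B_v: v\in V_k,\ c\cdot v=1\},
$$
where $c\in\mathbb R^{k+1}$ is any vector with $c\cdot v\in\{0,1\}$ for all $v\in V_k$. Such a set is determined by the values of $c\cdot v$ on a maximal linearly independent subset of $V_k$. Hence $\mathcal D_k$ has at most $2^{k+1}$ members.

We construct weights $W_k$ with $\|W_k-W_0\|_{\mathcal H^s}\le\eta(1-2^{-k})$, on which the law produces $S_1,\dots,S_k$, and for which
$$
\Big|\int_UW_k-\bar y\Big|\ge\delta_k\qquad\text{for all }U\in\mathcal D_k. \tag{15}
$$
This holds for $k=0$, since $\mathcal D_0=\{\emptyset,Q\}$.

Call a set *$k$-close* if it differs from a member of $\mathcal D_k$ by area at most $2^kd_k$. Since $|W_k|\le M_0$, (15) implies
$$
\Big|\int_UW_k-\bar y\Big|\ge\tfrac34\delta_k\qquad\text{for every }k\text{-close set }U. \tag{16}
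$$
Taking $c=(0,\dots,0,1)$ shows that $S_k$ itself is $k$-close.

Suppose that $W_k$ has been constructed. Let $S_{k+1}$ be the next state produced by the law on $W_k$. This determines $\mathcal D_{k+1}$. Put $\Gamma=\bigcup_{j=0}^{k+1}\partial S_j$.

*Perturbations invisible to the earlier measurements.* Let $U\in\mathcal D_{k+1}$ be a set that is not $k$-close. We construct a smooth function $\phi_U$, vanishing near $\Gamma$, with
$$
\int_{S_j}\phi_U=0\quad(0\le j\le k),\qquad \int_U\phi_U=1, \tag{17}
$$
$$
\|\phi_U\|_{\mathcal L^1}\le(k+2)!,\qquad
\|\phi_U\|_{\mathcal H^s}\le C_s(k+2)!\,(k+2)^sd_k^{-s-1}, \tag{18}
$$
where $C_s$ depends only on $s$.

Put $B_{v,1}=B_v\cap U$ and $B_{v,0}=B_v\setminus U$. Let
$$
\mathcal V=\{(v,b)\in V_k\times\{0,1\}:|B_{v,b}|\ge d_k/2\}.
$$
Every $v\in V_k$ occurs in $\mathcal V$ with at least one value of $b$.

Suppose that some $c$ satisfied $c\cdot v=b$ for all $(v,b)\in\mathcal V$. Then each $v\in V_k$ would occur exactly once, and $c$ would define a member of $\mathcal D_k$. That member would differ from $U$ by area less than $d_k$ in every atom. So $U$ would be $k$-close, a contradiction.

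Consequently, every vector orthogonal to $\mathcal V$ has last entry zero. This means that $(0,\dots,0,1)$ lies in the span of $\mathcal V$. Write
$$
(0,\dots,0,1)=\sum_i\nu_i\,(v^i,b^i) \tag{19}
$$
with at most $k+2$ linearly independent members of $\mathcal V$. Apply Cramer's rule to an invertible square subsystem of (19). Its determinant is a nonzero integer, and its cofactors are at most $(k+1)!$ in size. Thus $\sum_i|\nu_i|\le(k+2)!$.

Since states are given by monotone functions, $\Gamma$ lies in $k+2$ curves of length at most four. For $\ell\le1$, its $2\ell$-neighborhood therefore has area at most $c_0(k+2)\ell$, with an absolute constant $c_0\ge1$. Take $\ell=d_k/(4c_0(k+2))$. The set
$$
B_i'=\{\xi\in B_{v^i,b^i}:\operatorname{dist}(\xi,\Gamma)>2\ell\}
$$
then has area at least $d_k/4$.

Let $\psi_i$ be the convolution of $\mathbf 1_{B_i'}/|B_i'|$ with a standard nonnegative mollifier of radius $\ell$. It has integral one and vanishes near $\Gamma$. It is supported in $B_{v^i,b^i}$, because the indicators of $S_0,\dots,S_{k+1}$ and $U$ are constant on every disc that misses $\Gamma$. Its derivatives of order $l\le m+1$ are $O(\ell^{-l}/d_k)$. Hence
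$$
\|\psi_i\|_{\mathcal H^s}\le C_s(k+2)^sd_k^{-s-1}.
$$
By (19), the function $\phi_U=\sum_i\nu_i\psi_i$ satisfies (17) and (18).

*The induction step.* Set
$$
W_{k+1}=W_k+\sum_U\tau_U\phi_U ,
$$
where the sum runs over the members of $\mathcal D_{k+1}$ that are not $k$-close. There are at most $2^{k+2}$ of them. Draw the $\tau_U$ independently and uniformly from $[-2^{k+3}\delta_{k+1},\,2^{k+3}\delta_{k+1}]$.

Fix one such $U$ and condition on the other coefficients. By (17), $\int_UW_{k+1}$ equals $\tau_U$ plus a constant. It is therefore within $\delta_{k+1}$ of $\bar y$ with probability at most $2^{-k-3}$. By the union bound, we can fix the coefficients so that $|\int_UW_{k+1}-\bar y|\ge\delta_{k+1}$ for all these sets $U$.

With $G_k=2^{2k+5}(k+2)!$, the bounds (18) give
$$
\|W_{k+1}-W_k\|_{\mathcal L^1}\le G_k\delta_{k+1}\le2G_k\exp\big(-\Lambda(k+1)^2\big)\,\delta_k,
$$
$$
\|W_{k+1}-W_k\|_{\mathcal H^s}\le C_s(k+2)^s2^{k+3}M_0G_k\exp\big(-\Lambda(k+1)^2\big).
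$$
Since $\log G_k=O((k+1)^2)$, we can choose $\Lambda$ so that the right sides are at most $\delta_k/4$ and $\eta2^{-k-1}$, respectively, for all $k\ge0$. This choice depends only on $s$, $\eta$ and $M_0$.

For the $k$-close members $U$ of $\mathcal D_{k+1}$, (16) now gives
$$
\Big|\int_UW_{k+1}-\bar y\Big|\ge\delta_k/2\ge\delta_{k+1}.
$$
So (15) holds for $k+1$. The perturbation satisfies (17) and vanishes near $\Gamma$, so it changes none of the information from the first $k$ iterations. The law therefore produces $S_1,\dots,S_{k+1}$ on $W_{k+1}$. This completes the induction.

*The limit.* The $W_k$ converge in $\mathcal H^s$ to a weight $W$ within $\eta$ of $W_0$. For integer $s$, the smooth increments are also summable in $C^s$.

All perturbations made after $W_k$ preserve the integral over $S_k$ and the values on $\partial S_k$. Hence the law produces the same states on $W$, and (16) gives $|e_k|\ge\frac34\delta_k\ge d_k$. Finally,
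$$
\log\frac1{d_k}\le(s+1)^k\Big(\log\frac1{d_0}+\Lambda\sum_{i\ge1}\frac{i^2}{(s+1)^i}\Big).
$$
This proves (14), with a constant that does not depend on the law. ∎

The upper and lower bounds match.

**Corollary V.2.** *Let $W_0\in\mathcal H^s(Q)$ be positive, with $\rho(0)<y_d<\rho(1)$, and let $\eta>0$ be sufficiently small. The least number of iterations within which a deterministic law with $|u|\le1$ can guarantee accuracy $\varepsilon$ for all $W$ with $\|W-W_0\|_{\mathcal H^s(Q)}\le\eta$ is*
$$
\log_{s+1}\log(1/\varepsilon)+O(1)\qquad(\varepsilon\to0).
$$
*The best order that can be guaranteed on this ball is $s+1$. Both statements hold with or without the boundary values of $W$.*

**Proof.** For small $\eta$, A1 and A2 hold uniformly on the ball, with $r=1$, $A_-=0$ and $A_+=1$. Theorem IV.2 gives the upper bound on the count and attains the order. Theorem V.1 gives the matching bounds. ∎

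## VI. An analytical example

For $s\le1$, the pattern of Proposition III.2 is the single rectangle
$$
\Sigma_\theta=[0,\tfrac12+2\theta)\times(\tfrac12,1],\qquad|\theta|\le\tfrac18 .
$$
In this case, which includes the setting of [8], the update (7) simply shifts $N_{j_k}$ pulse amplitudes by a common amount.

To see the effect of smoothness, take $W(x,z)=1+x$, so that $\rho(A)=y_*+A+A^2/2$. If $\rho(A_d)=y_d$, Newton's law gives
$$
A_{k+1}-A_d=\frac{(A_k-A_d)^2}{2(1+A_k)} .
$$
Its order is exactly two unless it starts at $A_d$. For the vernier law with $m=1$, the Taylor remainder in Proposition III.3 vanishes. The first update (7) therefore reaches the target exactly. The same holds, under A1 and A2, whenever $W$ is a polynomial of degree at most $m$ on $[0,r]^2$.

## VII. Conclusions

We have determined the optimal order per exact measurement of deterministic remnant control on small Hölder balls around a positive Preisach weight. For smoothness $s$, it is $s+1$, and derivatives of the remnant curve do not improve it. The vernier law attains this order globally, and it also allows sign changes away from the origin when the target is bracketed. The best order with a fixed number of pulses per iteration remains open, as do the effects of measurement noise and amplitude quantization.
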